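# With equal scale factors, undirected displacement-consensus formations on time-varying graphs have misalignment margin exactly π/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\ge3$ single-integrator agents under displacement-consensus-based formation control. Each agent measures relative positions with its own constant scale factor and a possibly time-varying misalignment. The graph is undirected, has bounded time-varying weights, and need only be uniformly connected over time windows. We compute a critical angle for each agent, equal to $\pi/n$ when the scale factors coincide. If the misalignments stay uniformly below these angles, then in any dimension the formation forgets its initial shape exponentially fast and its distortion is bounded. For constant misalignments we also give the residual velocity in closed form. The angles are sharp in dimension at least two when the scale factors differ by a ratio below $\sqrt2$. On a star with periodic weights, one constant misalignment slightly above its angle can cause exponential divergence. If the misalignments may also switch and all slightly exceed their angles, divergence is possible on every connected graph. Finally, under perfect sensing, maneuvering by modified Laplacian weights works for relative modifications uniformly below $1/(n-1)$, and can fail at $\pi/n$ in dimension at least two.

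## I. Introduction

A team of robots can hold a shape by comparing the relative positions of neighbors with target vectors [6]. The robots rarely agree on what they measure, and the resulting formation is distorted and keeps moving. This was analyzed for mismatched compasses in [2]. Garcia de Marina [1] combined misalignments with scale factors in any dimension. Theorem 2 of [1] states that, on a fixed tree and with constant sensors sufficiently close to perfect, the agents converge to a distorted shape traveling at constant velocity. Theorem 1 of [1] states that, on a fixed connected graph, a sufficiently small designed modification of the weights produces a desired translation. Both proofs use the continuity of eigenvalues.

For a fixed graph, the size of the admissible errors is understood. Misalignments below $\pi/2$ preserve stability on every connected graph, by Ahn, Trinh and Lee [3, Thm. 1] in the plane and by Li, Li and Rajan [4, Thm. 4] in two and three dimensions. The recent theory in [5] describes distortion and motion for many controllers at once, with fixed constraints and constant biases that enter as offsets.

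In this paper we let the links appear, fade and disappear, and we let the misalignments drift. Eigenvalues then no longer decide stability, and the quadratic Lyapunov function of [3] changes with the graph. The classical results on time-varying consensus [7], [8] do not apply either, since a misaligned agent can leave the convex hull of the team.

We make three contributions, all for bounded symmetric weights that are uniformly connected over time windows.

1. We extend the robustness theorem of [1] to arbitrary time-varying graphs and misalignments, with explicit critical angles and an explicit rate (Theorem 2).
2. We prove that these angles cannot be enlarged, in dimension $m\ge2$ and under a mild condition on the scale factors (Theorem 3). For equal scale factors, time variation lowers the margin from $\pi/2$ to exactly $\pi/n$.
3. We extend the maneuvering theorem of [1] to time-varying graphs, under perfect sensing (Theorem 1). For $m\ge2$, our graph-independent bound on the gain is optimal within a factor $\pi$ (Proposition 1).

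Several ingredients are borrowed. We lift the dynamics to subsets of agents, following the transitions of the voter model [11]. Certifying stability by a diagonally dominant system of larger dimension goes back to [12], and our Lyapunov function is an atomic seminorm in the sense of [13]. The angle $\pi/n$ is known as the threshold for a common rotation on a fixed directed ring [9], and $1-\cos(\pi/n)$ appears in Fiedler's bound on the algebraic connectivity [10]. To our knowledge, the exact margin for time-varying undirected graphs is new.

## II. Preliminaries

### A. Notation

There are $n\ge3$ agents in $\mathbb R^m$, indexed by $\mathcal V=\{1,\dots,n\}$. We write $\overline A=A\otimes I_m$, and $\|\cdot\|$ for the Euclidean and spectral norms. The indicator vector of $U\subseteq\mathcal V$ is $\mathbf 1_U$, and $\mathbf 1=\mathbf 1_{\mathcal V}$. Given numbers $\phi_i$, we set $\phi(U)=\sum_{i\in U}\phi_i$. The diameter of a stacked vector $x\in\mathbb R^{mn}$ is
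$$d(x)=\max_{i,j}\|x_i-x_j\|.$$
This seminorm vanishes exactly on the translations $\mathbf 1\otimes b$. Hence every linear map that annihilates translations is bounded by a multiple of $d$.

The angle of $R\in SO(m)$ is $\angle R=\max_{\|u\|=1}\arccos(u^TRu)$. In counterexamples we identify the first two coordinates with $\mathbb C$, with imaginary unit $\iota$, and leave the other coordinates unperturbed. Time-varying coefficients are measurable, and differential equations hold almost everywhere.

### B. Time-varying graphs

The weights $\omega_{ij}(t)=\omega_{ji}(t)\ge0$ are bounded on $t\ge0$, and $L(t)$ is their Laplacian matrix. A zero weight is an absent edge. A *cut* is a nonempty proper subset $U\subset\mathcal V$, and its weight is $\omega_U=\sum_{i\in U,j\notin U}\omega_{ij}$.

**Definition 1.** Given $T,\delta>0$, the weights are *$(T,\delta)$-connected* if $\int_t^{t+T}\omega_U(s)\,ds\ge\delta$ for every cut $U$ and every $t\ge0$.

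The graph may be disconnected at every instant, and no dwell time is required.

## III. Displacement-consensus-based control on time-varying graphs

### A. Desired shapes and agents' dynamics

The agents obey $\dot p_i=u_i$. Given a reference shape $p^*\in\mathbb R^{mn}$, the formation is at the desired shape when $d(p-p^*)=0$. The nominal controller is $u=-\overline L(t)(p-p^*)$. Both maneuvering and imperfect sensing will lead to the perturbed consensus system
$$\dot x_i=-\sum_j\omega_{ij}(t)\big(A_i(t)+E_{ij}(t)\big)(x_i-x_j),\tag{1}$$
where the $m\times m$ matrices satisfy, for constants $a_i\ge b_i\ge0$ and $\epsilon\ge0$,
$$\|A_i(t)\|\le a_i,\qquad u^TA_i(t)u\ge b_i\|u\|^2\ \ \forall u,\qquad\|E_{ij}(t)\|\le\epsilon.\tag{2}$$

### B. A seminorm for shape stabilization

Let $h$ be a function on the subsets of $\mathcal V$, positive on cuts, with $h(\emptyset)=h(\mathcal V)=0$. Define the seminorm
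$$\|x\|_h=\inf\Big\{\sum_{U\subseteq\mathcal V}h(U)\|y_U\|\ :\ x=\sum_{U\subseteq\mathcal V}\mathbf 1_U\otimes y_U,\ y_U\in\mathbb R^m\Big\}.$$
It is the least cost of building $x$ by translating groups of agents. If $h_{\min}$ is the minimum of $h$ over cuts, then
$$h_{\min}\,d(x)\le\|x\|_h\le\sum_ih(\{i\})\,d(x).\tag{3}$$
The first inequality holds because only cuts contribute to $x_i-x_j$. For the second, take $y_{\mathcal V}=x_1$ and $y_{\{i\}}=x_i-x_1$.

**Lemma 1.** *Assume (2). Suppose that, for some $\gamma\ge0$,*
$$a_ih(U\setminus\{i\})+a_jh(U\cup\{j\})+\epsilon\big(h(\{i\})+h(\{j\})\big)\le(b_i+b_j-\gamma)h(U)\tag{4}$$
*for all cuts $U$ and all $i\in U$, $j\notin U$. Then $\|x(t)\|_h$ is nonincreasing along (1). Moreover, if $\int_{t_0}^{t_1}\omega_U\ge\delta>0$ for every cut $U$, then*
$$\|x(t_1)\|_h\le\rho\,\|x(t_0)\|_h,\qquad\rho:=\Big(1+\frac{\gamma\delta}{1+2a_{\max}\delta}\Big)^{-1}.\tag{5}$$

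*Proof.* At $x=\mathbf 1_U\otimes y_U$, an edge with $i\in U$ and $j\notin U$ contributes $-\omega_{ij}(A_i+E_{ij})y_U$ to $\dot x_i$ and $\omega_{ij}(A_j+E_{ji})y_U$ to $\dot x_j$. The other edges contribute nothing. Thus the right-hand side of (1) equals
$$\begin{aligned}\sum_{i\in U,\,j\notin U}\omega_{ij}\Big[&-\mathbf 1_U\otimes(A_i+A_j)y_U+\mathbf 1_{U\setminus\{i\}}\otimes A_iy_U+\mathbf 1_{U\cup\{j\}}\otimes A_jy_U\\&-\mathbf 1_{\{i\}}\otimes E_{ij}y_U+\mathbf 1_{\{j\}}\otimes E_{ji}y_U\Big].\end{aligned}\tag{6}$$
Sum the last four terms of (6) over all $U,i,j$, and group them by their indicator vectors as $\sum_W\mathbf 1_W\otimes f_W$. Each $f_W$ is linear in the family $(y_U)$.

Take any decomposition of $x(t_0)$ as the initial condition of the linear system
$$\dot y_U=-\sum_{i\in U,\,j\notin U}\omega_{ij}(A_i+A_j)y_U+f_U,\qquad U\subseteq\mathcal V.$$
By (6), $\sum_U\mathbf 1_U\otimes y_U(t)$ solves (1), so it equals $x(t)$.

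Let $\beta_U=\sum_{i\in U,j\notin U}\omega_{ij}(b_i+b_j)$, so that $0\le\beta_U\le2a_{\max}\omega_U$. From (2) we get
$$\tfrac{d}{dt}\|y_U\|\le-\beta_U\|y_U\|+\|f_U\|.\tag{7}$$
The triangle inequality and (4) give
$$\sum_Wh(W)\|f_W\|\le\sum_U(\beta_U-\gamma\omega_U)h(U)\|y_U\|.\tag{8}$$
Put $H=\sum_Uh(U)\|y_U\|$ and $Q=\sum_U\omega_Uh(U)\|y_U\|$. Then (7) and (8) yield $\dot H\le-\gamma Q$. Hence $\|x(t)\|_h\le H(t)\le H(t_0)$, and taking the infimum over initial decompositions proves the first claim.

For the second claim, let all integrals run over $[t_0,t_1]$. By (7), $\|y_U(t_1)\|\le\|y_U(s)\|+\int\|f_U\|$ for every $s\in[t_0,t_1]$. For a cut $U$, averaging over $s$ with weight $\omega_U(s)$ gives
$$\|y_U(t_1)\|\le\frac1\delta\int\omega_U\|y_U\|+\int\|f_U\|.$$
Multiply by $h(U)$, sum, and use (8) to obtain $H(t_1)\le(\delta^{-1}+2a_{\max})\int Q$. Since $\gamma\int Q\le H(t_0)-H(t_1)$, we conclude that $H(t_1)\le\rho H(t_0)$. Taking the infimum again gives (5). ∎

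For $(T,\delta)$-connected weights, (3) and Lemma 1 imply, for $t\ge s\ge0$,
$$d(x(t))\le C\rho^{\lfloor(t-s)/T\rfloor}d(x(s)),\qquad C:=\frac{\sum_ih(\{i\})}{h_{\min}}.\tag{9}$$

## IV. Shape maneuvering on time-varying graphs

### A. Modified weights for motion control

In this section the sensing is perfect. We use the controller of [1], now with time-varying weights and motion parameters $\mu_{ij}(t)\in\mathbb R^{m\times m}$:
$$u_i=-\sum_j\Big[(\omega_{ij}I_m-\kappa\mu_{ij})(p_i-p_j)-\omega_{ij}(p_i^*-p_j^*)\Big].\tag{10}$$
The desired velocity is encoded by
$$\kappa\sum_j\mu_{ij}(t)(p_i^*-p_j^*)=v^*(t)\qquad\forall i\in\mathcal V.\tag{11}$$

**Theorem 1.** *Let the weights be $(T,\delta)$-connected, and let (11) hold. If*
$$|\kappa|\,\|\mu_{ij}(t)\|\le\epsilon\,\omega_{ij}(t)\qquad\forall i,j,t\tag{12}$$
*for some $\epsilon<1/(n-1)$, then under (10) both $d(p(t)-p^*)$ and $\dot p_i(t)-v^*(t)$ tend to zero exponentially fast.*

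*Proof.* By (11), the error $x=p-p^*-\mathbf 1\otimes\int_0^tv^*$ satisfies (1) with $A_i=I_m$ and $E_{ij}=-\kappa\mu_{ij}/\omega_{ij}$. We set $E_{ij}=0$ when $\omega_{ij}=0$.

Take $a_i=b_i=1$ and $h(U)=|U|(n-|U|)\le n^2/4$. The left-hand side of (4) equals $2h(U)-2+2\epsilon(n-1)$. Therefore (4) holds with $\gamma=8(1-(n-1)\epsilon)/n^2>0$, and (9) gives the decay of $d(x)=d(p-p^*)$. Since the weights are bounded, $\|\dot x\|$ is at most a constant times $d(x)$. ∎

### B. How large can the gain be?

The explicit bound in [1, Prop. 1] concerns fixed trees with equal weights. It is proportional to the algebraic connectivity, and on a path it admits only modifications of order $1/n^2$. Theorem 1 admits order $1/n$ on all graphs. This order is the best possible.

**Proposition 1.** *For $m\ge2$ and every $n\ge3$, there are a shape and constant motion parameters on a path with unit weights such that (11) and (12) hold with $\epsilon=\pi/n$, and the desired shape is unstable.*

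*Proof.* Let $\beta=(\lceil n/2\rceil-1)\pi/n\in(0,\pi/2)$ and $\nu=(\pi/n)e^{\iota\beta}$. Set $\kappa\mu_{k,k+1}=\nu$ and $\kappa\mu_{k+1,k}=\bar\nu$. Choose
$$p^*_{k+1}-p^*_k=z_k:=1-e^{-2\iota k\beta}.$$
This formula gives $z_0=z_n=0$ and $\bar\nu z_{k-1}-\nu z_k=\bar\nu-\nu$ for $1\le k\le n$. Hence (11) holds with $v^*=\bar\nu-\nu$.

Let $w=1-\nu$. The edge errors $e_k=x_{k+1}-x_k$, with $e_0=e_n=0$, obey
$$\dot e_k=we_{k+1}-(w+\bar w)e_k+\bar we_{k-1}.$$
The vector with entries $e^{-\iota k\arg w}\sin(k\pi/n)$ is an eigenvector, with eigenvalue $2|w|\big(\cos(\pi/n)-\cos\arg w\big)$. Now $\operatorname{Im}\bar w>0$, and
$$\operatorname{Im}\big(\bar we^{-\iota\pi/n}\big)=\tfrac\pi n\sin\big(\beta+\tfrac\pi n\big)-\sin\tfrac\pi n\ge\big(\tfrac\pi n-2\sin\tfrac\pi{2n}\big)\cos\tfrac\pi{2n}>0.$$
Thus $|\arg w|>\pi/n$, and the eigenvalue is positive. ∎

## V. Robustness against imperfect sensing

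We keep the sensing model of [1]. Agent $i$ measures $A_i(p_i-p_j)$ instead of $p_i-p_j$, where $A_i(t)=a_iR_i(t)$, $a_i>0$ and $R_i(t)\in SO(m)$. With $D=\operatorname{diag}\{A_i\}$, the closed loop is
$$\dot p=-D(t)\overline L(t)p+\overline L(t)p^*.\tag{13}$$

### A. An example with three agents

Let $p^*=0$, $A_1=e^{\iota\theta}$ and $A_2=A_3=e^{-\iota\theta}$, with $0<\theta<\pi/2$. These sensors are stable on every fixed connected graph [3]. Suppose instead that the edges $(1,2)$ and $(1,3)$ take turns, each with unit weight for a time $t_0$.

Put $z_k=p_k-p_1$, $s=e^{-2t_0\cos\theta}$ and $\chi=(1-s)e^{\iota\theta}/(2\cos\theta)$. The first turn maps $(z_2,z_3)$ to $(sz_2,\,z_3-\chi z_2)$. By symmetry, a full period acts as the square of
$$\begin{bmatrix}-\chi&1\\ s&0\end{bmatrix}.$$
If both eigenvalues of this matrix lie in the closed unit disk, then $|\chi|\le|\lambda_1|+|\lambda_2|\le1+s$. The system is therefore unstable whenever
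$$\tanh(t_0\cos\theta)>2\cos\theta.\tag{14}$$
This holds for large $t_0$ as soon as $\theta>\pi/3$. We now show that no choice of weights can produce instability at a smaller angle.

### B. Critical angles, distortion and residual velocity

**Definition 2.** The *critical angles* of the scale factors $a_1,\dots,a_n$ are
$$\phi_i=\arcsin\min\{1,c/a_i\},\qquad\text{where }c>0\text{ is such that }\sum_i\phi_i=\pi.$$
The scale factors are *regular* if $c<a_{\min}$, that is, if all $\phi_i<\pi/2$.

As $c$ grows, the sum increases continuously and strictly from $0$ until it reaches $n\pi/2>\pi$. So $c$ exists and is unique. Equal scale factors give $\phi_i=\pi/n$. In general some $\phi_j$ is at least $\pi/n$, whence
$$\sin\phi_i\ge(a_{\min}/a_i)\sin(\pi/n).\tag{15}$$
Evaluating the sum at $c=a_{\min}$ shows that regularity holds if $a_{\max}/a_{\min}<1/\sin\frac{\pi}{2(n-1)}$. In particular, it holds if $a_{\max}/a_{\min}<\sqrt2$.

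**Theorem 2.** *Consider (13) with $(T,\delta)$-connected weights, and suppose that $\angle R_i(t)\le\theta_i<\phi_i$ for all $i$ and $t$. Let*
$$\gamma=2\min_ia_i(\cos\theta_i-\cos\phi_i),\qquad C=\frac{\sum_i\sin\phi_i}{\min_i\sin\phi_i},$$
*and let $\rho<1$ be given by (5).*

*(i) Any two solutions $p,p'$ satisfy $d(p(t)-p'(t))\le C\rho^{\lfloor t/T\rfloor}d(p(0)-p'(0))$.*

*(ii) The distortion satisfies*
$$d(p(t)-p^*)\le C\rho^{\lfloor t/T\rfloor}d(p(0)-p^*)+\frac{CT}{1-\rho}\sup_{s\ge0}d\big((I_{mn}-D(s))\overline L(s)p^*\big).$$

*(iii) Suppose that the $R_i$ are constant. Then $N=\sum_iA_i^{-1}$ is invertible, and the point $p_c=N^{-1}\sum_iA_i^{-1}p_i$ moves with velocity*
$$\tilde v^*(t)=N^{-1}\sum_{i<j}\omega_{ij}(t)\big(A_i^{-1}-A_j^{-1}\big)(p_i^*-p_j^*).\tag{16}$$
*Moreover, $p(t)-\mathbf 1\otimes p_c(t)$ approaches exponentially fast a bounded trajectory that does not depend on $p(0)$.*

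*(iv) Suppose that the weights are constant as well. Then $d(p(t)-\tilde p^*)\to0$ and $\dot p_i(t)\to\tilde v^*$ exponentially fast, where, with $\dagger$ denoting the pseudoinverse,*
$$\tilde p^*=\overline L^\dagger D^{-1}\big(\overline Lp^*-\mathbf 1\otimes\tilde v^*\big).$$

*Proof.* The homogeneous part of (13) is (1) with $\epsilon=0$ and $b_i=a_i\cos\theta_i$. We choose
$$h(U)=\sin\phi(U).$$
Since $\phi(\mathcal V)=\pi$, this function vanishes on $\emptyset$ and $\mathcal V$, and $h_{\min}=\min_i\sin\phi_i>0$. For $i\in U$ and $j\notin U$, the addition formulas give
$$\begin{aligned}a_ih(U\setminus\{i\})+a_jh(U\cup\{j\})={}&(a_i\cos\phi_i+a_j\cos\phi_j)\,h(U)\\&+(a_j\sin\phi_j-a_i\sin\phi_i)\cos\phi(U).\end{aligned}$$
We claim that the last term is nonpositive. Recall that $a_k\sin\phi_k=\min\{a_k,c\}$. If the first factor of that term is positive, then $a_i<c$, so $\phi_i=\pi/2$ and $\phi(U)\ge\pi/2$. If it is negative, then $\phi_j=\pi/2$ and $\phi(U)\le\pi/2$. This proves the claim, so (4) holds with the stated $\gamma$.

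Applying (9) to $p-p'$ proves (i).

The error $e=p-p^*$ obeys $\dot e=-D\overline Le+(I_{mn}-D)\overline Lp^*$. Variation of constants, (9) and $\int_0^\infty\rho^{\lfloor s/T\rfloor}ds=T/(1-\rho)$ prove (ii).

For (iii), each $A_i^{-1}=R_i^T/a_i$ has positive definite symmetric part because $\theta_i<\pi/2$. Hence $N$ is invertible. Multiply (13) by $(\mathbf 1^T\otimes I_m)D^{-1}$. The term in $p$ vanishes because $\mathbf 1^TL=0$, and grouping the rest by edges gives (16). The linear map $p\mapsto p-\mathbf 1\otimes p_c$ annihilates translations. Its value along the solution starting at $p^*$ is bounded by (ii), and its value along any other solution approaches that trajectory by (i).

For (iv), the blocks of $D^{-1}(\overline Lp^*-\mathbf 1\otimes\tilde v^*)$ sum to zero by (16). Since the graph is connected, this vector lies in the image of $\overline L$. Thus $D\overline L\tilde p^*=\overline Lp^*-\mathbf 1\otimes\tilde v^*$, and $p'(t)=\tilde p^*+t\,\mathbf 1\otimes\tilde v^*$ solves (13). The claims follow from (i) and $\dot p-\dot p'=-D\overline L(p-p')$. ∎

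**Remark 1.** Theorem 2 of [1] is the case of (iv) with a tree and nearly perfect sensors. For planar consensus with unit scale factors, the invariance of $p_c$ appears in [3, Thm. 4]. It was left open in [1] whether unequal sensors always cause motion. Formula (16) shows that they need not. If all agents but $l$ share one sensor matrix and $\sum_j\omega_{lj}(p_l^*-p_j^*)=0$, then $\tilde v^*=0$.

**Remark 2.** At $\theta_i=\phi_i$, condition (4) still holds with $\gamma=0$. Hence $d(p(t)-p'(t))\le C\,d(p(0)-p'(0))$, with no connectivity assumption.

### C. The critical angles cannot be enlarged

We say that a periodic instance of (13) *diverges* if, for every $p^*$ and almost every $p(0)$, the diameter $d(p(t))$ grows exponentially along the multiples of the period.

**Theorem 3.** *Let $m\ge2$, let the scale factors be regular, and let $\eta>0$. In each of the following settings, there are misalignments as described and periodic piecewise constant weights for which (13) diverges. The weights are positive at all times on the edges of the stated graph, and zero elsewhere.*

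*(a) The graph is the star centered at any prescribed agent $l$. The misalignments are constant, with $\angle R_l<\phi_l+\eta$ and $\angle R_i<\phi_i$ for all $i\ne l$.*

*(b) The graph is any prescribed connected graph. The misalignments are piecewise constant, have the same period as the weights, and satisfy $\angle R_i(t)<\phi_i+\eta$ for all $i$.*

We work with the homogeneous system in $\mathbb C^n$. Suppose that only the edge $(i,j)$ is active, with unit weight, and that $A_i,A_j$ are constant with positive real parts. Then $x_i-x_j$ decays and $x_i/A_i+x_j/A_j$ is conserved. Both agents thus converge to
$$\frac{x_i+\nu x_j}{1+\nu},\qquad\nu=A_i/A_j.\tag{17}$$
The first lemma analyzes one agent that performs such meetings in turn.

**Lemma 2.** *Let $q\ge2$. Let $\alpha_0,\dots,\alpha_q$ be positive smooth functions of $\tau$ near $0$, with $\sum_{k=0}^q\alpha_k(0)=\pi$, and set*
$$\nu_k=\frac{\sin\alpha_k}{\sin\alpha_0}e^{\iota(\alpha_0+\alpha_k+\sigma)},\qquad1\le k\le q.$$
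*Let $P$ be the linear map on $(\xi_0,\dots,\xi_q)$ that, for $k=1,\dots,q$ in this order, replaces both $\xi_0$ and $\xi_k$ by $(\xi_0+\nu_k\xi_k)/(1+\nu_k)$. Assume one of the following:*

*(A) $\sigma=\tau$, and all $\alpha_k$ are constant and smaller than $\pi/2$;*

*(B) $\sigma=0$, and $S:=\sum_{k=0}^q\alpha_k'(0)>0$.*

*Then $P$ has an eigenvalue of modulus greater than one for all small $\tau>0$.*

*Proof.* Since $q\ge2$, we have $0<\alpha_0+\alpha_k<\pi$ near $\tau=0$. So $\nu_k\ne-1$ for small $\tau$. Suppose that $\lambda\neq0$ solves
$$F:=\lambda\prod_{k=1}^q\big(1+\nu_k(1-\lambda^{-1})\big)=1.$$
Define $u_0=1$ and $u_k=u_{k-1}/(1+\nu_k(1-\lambda^{-1}))$, so that $u_q=\lambda$. Start from $\xi_0=1$ and $\xi_k=u_k/\lambda$. By induction, step $k$ puts $\xi_0$ and $\xi_k$ at $u_k$. Therefore $P\xi=\lambda\xi$.

Write $\lambda=e^{2\iota\alpha_0+\zeta}$, and regard $F$ as a function of $(\zeta,\tau)$. At $\zeta=0$ we have
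$$\nu_k(1-\lambda^{-1})=e^{\iota\sigma}(e^{2\iota\alpha_k}-1).$$
In particular, $F=\exp\big(2\iota\sum_{k=0}^q\alpha_k\big)$ when $\zeta=\sigma=0$, so $F(0,0)=1$. At $\tau=0$, put
$$X=e^{2\iota\alpha_0}-1,\qquad Y=\sum_{k=1}^q(1-e^{-2\iota\alpha_k}).$$
Logarithmic differentiation gives
$$\partial_\zeta F(0,0)=1+\frac YX=1+\sum_{k=1}^q\frac{\sin\alpha_k}{\sin\alpha_0}e^{-\iota(\alpha_0+\alpha_k)},$$
which has negative imaginary part. By the implicit function theorem, $F=1$ has a smooth solution $\zeta(\tau)$ with $\zeta(0)=0$.

In case (A), $\partial_\tau F(0,0)=\iota Y$, so $\zeta'(0)=-\iota/(X^{-1}+Y^{-1})$. Here $X$ and $Y$ both have positive imaginary part. In case (B), $\partial_\tau F(0,0)=2\iota S$, so $\zeta'(0)=-2\iota S/(1+Y/X)$.

In both cases $\zeta'(0)=-\iota/w$ with $\operatorname{Im}w<0$. Hence $\operatorname{Re}\zeta'(0)>0$, and $|\lambda|=e^{\operatorname{Re}\zeta}>1$ for small $\tau>0$. ∎

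For part (b), we make a whole branch of a tree act as a single agent. Fix a spanning tree $\mathcal T$ of the prescribed graph, and let
$$\psi_i=\arcsin\big((c+\tau)/a_i\big).$$
By regularity, for all small $\tau>0$ we have $\psi_i<\min\{\pi/2,\phi_i+\eta\}$, and $\psi(U)<\pi$ for every cut $U$.

We identify subtrees of $\mathcal T$ with their node sets. A *schedule* on a subtree $W$ is a finite sequence of activations of single edges of $W$ that uses every edge of $W$. Each activation has unit weight and lasts at least one time unit. During it, $A_k=a_ke^{\pm\iota\psi_k}$, with signs of our choice. Let $\mathcal M(W)$ be the closure of the set of transition matrices of these schedules. This set is closed under products, and its elements do not move the agents outside $W$.

For an interval $J\subset\mathbb R$ with length $|J|$ and midpoint $s_J$, define
$$g(J)=\int_Je^{2\iota s}ds=e^{2\iota s_J}\sin|J|.$$
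This quantity is additive, and it is nonzero when $0<|J|<\pi$.

**Lemma 3.** *Let $W\ne\mathcal V$ be a subtree with at least two nodes, let $i$ be a leaf of $W$, and let $U=W\setminus\{i\}$. Let $J_1,J_2$ be adjacent intervals, in either order, of lengths $\psi_i$ and $\psi(U)$. There is $M\in\mathcal M(W)$ such that, whenever $x_i=\xi$ and $x_k=\xi'$ for all $k\in U$,*
$$(Mx)_k=\frac{g(J_1)\xi+g(J_2)\xi'}{g(J_1)+g(J_2)}\qquad\forall k\in W.$$

*Proof.* We use induction on $|W|$. Let $r$ be the neighbor of $i$ in $W$. If $|W|=2$, then $g(J_2)/g(J_1)=(a_i/a_r)e^{\pm\iota(\psi_i+\psi_r)}$. The claim follows from (17) with $A_i=a_ie^{\pm\iota\psi_i}$ and $A_r=a_re^{\mp\iota\psi_r}$.

Let $|W|\ge3$, and let $U_0=\{i\},U_1,\dots,U_q$ be the components of $W\setminus\{r\}$. Each $U_k\cup\{r\}$ is a smaller subtree having $r$ as a leaf. Starting from the outer end of $J_1$, divide $J_1\cup J_2$ into consecutive intervals assigned to the groups
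$$U_0,\ \{r\},\ U_1,\ \dots,\ U_q.$$
The length of each interval is the value of $\psi$ on its group. For a configuration that is constant on each group, let $\Gamma$ be the sum, over the groups, of the group's position times $g$ of its interval. For the configuration in the statement, $\Gamma=g(J_1)\xi+g(J_2)\xi'$.

When the intervals of $r$ and $U_k$ are adjacent, $r$ can *pass* $U_k$ in two steps. First, apply the induction hypothesis to $U_k\cup\{r\}$ with those intervals. This brings the two groups to one point and preserves $\Gamma$. Second, exchange the order of the two intervals inside their union. This also preserves $\Gamma$, because the two positions coincide.

Let $r$ pass $U_1,\dots,U_q$, then $U_q,\dots,U_1,U_0$, and finally $U_0$ again. The intervals are now back in their original order. The resulting matrix $K\in\mathcal M(W)$ maps configurations that are constant on groups to configurations of the same kind, and it preserves $\Gamma$ on them.

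Now regard $W$ as a team of its own. Since $\psi(W)<\pi$, its constant in Definition 2 exceeds $c+\tau$. Its critical angles are therefore strictly larger than the $\psi_k$. By the proof of Theorem 2, condition (4) holds for this team with some $h$ and some $\gamma>0$. By Lemma 1 with $\delta=1$, every schedule on $W$ contracts $\|\cdot\|_h$ by one common factor $\rho<1$, whatever its duration. Hence so does $K$.

Since $K-I$ annihilates the vectors that are constant on $W$, we get $\|K^{j+1}-K^j\|=O(\rho^j)$. So $K^j$ converges to some $M\in\mathcal M(W)$, and $Mx$ is constant on $W$. The conservation of $\Gamma$, together with $g(J_1\cup J_2)\ne0$, identifies this constant. ∎

*Proof of Theorem 3.* For (a), take $A_l=a_le^{\iota(\phi_l+\tau)}$ and $A_k=a_ke^{-\iota\phi_k}$ for $k\ne l$, with $0<\tau<\min\{\eta,\pi/2-\phi_l\}$. Activate the edges of the star one after another. Regularity gives $a_l/a_k=\sin\phi_k/\sin\phi_l$. By (17), as the activation times grow, the transition matrix tends to the map $P$ of Lemma 2(A), with the critical angles as the $\alpha_k$.

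Fix a small $\tau$ and long finite activation times such that the spectral radius exceeds one. By continuity, it still exceeds one after we slightly reduce the angles of the leaves and give the inactive edges of the star a small positive weight.

For (b), choose a node $l$ of degree $q\ge2$ in $\mathcal T$. Let $U_1,\dots,U_q$ be the components of $\mathcal T$ with $l$ removed. Apply Lemma 3 to each $U_k\cup\{l\}\ne\mathcal V$, with leaf $l$ and with $J_1$ to the left of $J_2$, to obtain $M_k$. On the configurations that are constant on each $U_k$, the product $M_q\cdots M_1$ acts as the map $P$ of Lemma 2(B), with $\alpha_0=\psi_l$ and $\alpha_k=\psi(U_k)$.

For small $\tau$, the spectral radius of this product exceeds one. By continuity, the same holds for an actual schedule on $\mathcal T$, even after we give all inactive edges of the prescribed graph a small positive weight.

In both cases, repeat the construction periodically. The period map of (13) is $p\mapsto\Phi p+b$, where $\Phi$ fixes translations and has an eigenvalue $\lambda$ with $|\lambda|>1$. A corresponding complex left eigenvector $\ell$ annihilates translations, so $|\ell^Tp|$ is at most a constant times $d(p)$. Each period multiplies $\ell^Tp-\ell^Tb/(1-\lambda)$ by $\lambda$. This quantity is nonzero for almost every $p(0)$, so (13) diverges. ∎

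**Remark 3.** The question of designing the graph for better robustness was raised in [1]. For $m\ge2$ and equal scale factors, Theorems 2 and 3(b) show that, when weights and misalignments may both vary in time, every connected graph has the same stability margin $\pi/n$.

## VI. Numerical examples

We evaluate the formulas above in three cases.

The experiment in [1] has nine agents, scale factors in $[0.95,1.05]$ and misalignments of at most $10^\circ$. By (15), $\sin\phi_i\ge(0.95/1.05)\sin20^\circ$, so every critical angle exceeds $18^\circ$. By Theorem 2, that team keeps a bounded distortion under all $(T,\delta)$-connected weights, even if its misalignments drift within $\pm10^\circ$.

The same compasses are not safe for a larger team. With equal scale factors, errors of up to $10^\circ$ are covered by Theorem 2 for $n\le17$. For every $n\ge19$, Theorem 3(a) gives constant errors below $10^\circ$ and periodic weights that make the formation diverge.

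In the example of Section V-A, take $\theta=70^\circ$ and $t_0=3$. The two sides of (14) are approximately $0.772$ and $0.684$. Thus three agents are already unstable under a simple alternation of two edges.

## VII. Conclusions

We have extended the robustness and maneuvering theorems of [1] to undirected time-varying graphs that are uniformly connected over time windows. In dimension at least two and for regular scale factors, none of the critical angles of Definition 2 can be enlarged. For equal scale factors they all equal $\pi/n$, so the required compass accuracy grows linearly with the size of the team.

We have not determined the margin for constant misalignments on an arbitrary prescribed graph, nor whether the critical angles are sharp for non-regular scale factors. For $m\ge2$, the best graph-independent bound in (12) lies between $1/(n-1)$ and $\pi/n$, and its exact value remains open.
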